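# A Short Proof of the Bias Bound for Flat-top Spectral Estimators of Homogeneous Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the main theorem of Politis and Romano (1994). The theorem concerns a homogeneous random field on $Z^n$ whose autocovariances are $O(|s|^{-K})$ with $K>n$, and a sample and a lag-window that each have comparable sides. It bounds the bias of the flat-top spectral estimator by $O(M^{1-K/n})$, where $M$ is the product of the bandwidths, and under the usual variance assumption it yields the rate of the mean squared error. The present proof replaces a maximum by a geometric mean, after which the bound on the bias factors into one-dimensional series. The lattice is not partitioned and no lattice points are counted. The companion results for finite range and for exponential decay also follow, the latter with a necessary correction to the bandwidth.

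**Keywords.** Bias, flat-top lag-windows, geometric mean, mean squared error, random fields, spectral estimation.

## 1. Introduction

Consider a real-valued homogeneous random field $\{X(t),t\in Z^n\}$ with mean zero and autocovariances $R(s)=EX(t)X(t+s)$. The quantity to be estimated is its spectral density

$$f(w)=\frac1{(2\pi)^n}\sum_{s\in Z^n}R(s)e^{-i(w\cdot s)},\qquad w\in[-\pi,\pi]^n .$$

The field is observed on the rectangle $E_N=\{t:1\le t_k\le N_k,\ k=1,\dots,n\}$. A lag-window estimator down-weights the sample autocovariances on the scale of a bandwidth $M_k$ in direction $k$. We put $N=\prod_kN_k$ and $M=\prod_kM_k$, and take limits in the following sense.

**Condition $C_0$:** As $N\to\infty$, all ratios $M_i/M_k$ and $N_i/N_k$ stay bounded, $M\to\infty$, and $M/N\to0$.

Under $C_0$, each $M_k$ has exact order $M^{1/n}$ and each $N_k$ has exact order $N^{1/n}$. In particular, $M_k/N_k\to0$.

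Politis and Romano (1994) studied a window that equals one near the origin; see also Politis and Romano (1995) for time series. Their main theorem states that, under $C_0$ and a proportionality condition on the $M_k$, decay of order $|s|^{-K}$ with $K>n$ gives a bias of order $O(M^{1-K/n})$. Their proof cuts $Z^n$ into $2n$ overlapping cones, treats the overlaps as negligible, cuts each cone into three zones, and estimates the zones separately.

Two shorter routes are standard. The first, in the tradition of Parzen (1957), assumes $\sum_s|s|^q|R(s)|<\infty$; cf. Theorem 1 of Berg and Politis (2006). Decay of order $|s|^{-K}$ guarantees this only for $q<K-n$, so this route misses the stated exponent (see Section 4.1). The second bounds the bias by a tail sum of $|R(s)|$. Such bounds appear, for example, in Lamperski (2023) for time series, and in Remark 4.1 of Kartsioukas, Stoev and Hsing (2023) for continuous fields. It reaches the exponent once the tail is grouped into shells, the lattice points in each shell are counted, and the resulting series is estimated.

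The proof below starts like the second route but needs neither the shells nor the count. If $|s|=\max_k|s_k|$ exceeds $r$, then it is at least each of the $n$ numbers $\max(r,|s_k|)$, and hence at least their geometric mean. Thus

$$|s|^{-K}\le\prod_{k=1}^n\max(r,|s_k|)^{-K/n}.$$

The right side is a product, so it can be summed over the *whole* lattice one coordinate at a time, and the result already has the required order $r^{n-K}$. Using a geometric mean to prove that a multiple series converges is a classical device, and no novelty is claimed for it. The point here is that raising each coordinate to the level $r$ makes the device give the sharp order of the tail. As a by-product, the bound is explicit at every sample size, and the proportionality condition is not needed.

Section 2 describes the estimator, Section 3 states the results, and Section 4 offers some comments. The proofs are collected in the Appendix.

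## 2. The flat-top estimator

Fix $c\in(0,1)$, take real bandwidths $0<M_k\le N_k$, and set $m_k=cM_k$. With $x^+=\max(x,0)$, the pyramidal window is $\lambda_M(s)=(1-\max_k|s_k|/M_k)^+$. The corresponding estimator is

$$\tilde f_M(w)=\frac1{(2\pi)^n}\sum_s\lambda_M(s)\hat R(s)e^{-i(w\cdot s)} .$$

Here $\hat R(s)$ is the average of $X(t)X(t+s)$ over all $t$ with $t,t+s\in E_N$, so that[^1] $E\hat R(s)=R(s)$ wherever the window is nonzero. Define $\lambda_m$ and $\tilde f_m$ in the same way from the $m_k$. The flat-top estimator and its window are

$$\hat f_c=\frac{\tilde f_M-c\tilde f_m}{1-c},\qquad \lambda=\frac{\lambda_M-c\lambda_m}{1-c}. \tag{1}$$

Writing $u=\max_k|s_k|/M_k$, we have $(1-c)\lambda(s)=(1-u)^+-(c-u)^+$, that is,

$$1-\lambda(s)=\min\Big(1,\frac{(u-c)^+}{1-c}\Big). \tag{2}$$

So $0\le\lambda\le1$, and $\lambda(s)=1$ when $|s_k|\le m_k$ for all $k$. Since $\hat R$ is unbiased, $Bias(\hat f_c(w))=(2\pi)^{-n}\sum_s(\lambda(s)-1)R(s)e^{-i(w\cdot s)}$. Therefore

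$$\sup_w|Bias(\hat f_c(w))|\le\frac1{(2\pi)^n}\sum_{s\in Z^n}g(s),\qquad g(s)=(1-\lambda(s))|R(s)|. \tag{3}$$

Politis and Romano obtain their Mean Squared Error (MSE) statements by assuming their equation (10), which they apply at both bandwidths. We make the same assumption; Section 4.2 gives a sufficient condition.

**Condition $C_V$:** At the point $w$ considered, $Var(\tilde f_M(w))$ and $Var(\tilde f_m(w))$ are $O(M/N)$.

By (1) and the triangle inequality for standard deviations, $C_V$ gives $Var(\hat f_c(w))=O(M/N)$. Hence

$$MSE(\hat f_c(w))=Bias(\hat f_c(w))^2+O(M/N). \tag{4}$$

[^1]: The number of terms averaged is $\prod_k(N_k-|s_k|)$. The 1994 report prints the divisor with an extra $+1$ in each factor, but it calls $\hat R$ unbiased and uses $E\hat R(s)=R(s)$ in its proof.

## 3. Bias and mean squared error of the flat-top estimator

Given positive constants $c_1,\dots,c_n$, define

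$$\|s\|=\max_k\frac{|s_k|}{c_k},\qquad r=\min_k\frac{m_k}{c_k}.$$

Then $\lambda(s)=1$ whenever $\|s\|\le r$, so $r$ is the radius of the flat top. The three dependence conditions of Politis and Romano read as follows.[^2]

**Condition $C_1$:** $|R(s)|\le B\|s\|^{-K}$ for $s\ne0$, for some $B>0$ and $K>n$.

**Condition $C_2$:** $|R(s)|\le Be^{-K\|s\|}$, for some $B,K>0$.

**Condition $C_3$:** $R(s)=0$ for $\|s\|\ge1$.

They also impose Condition $C_M$, that $M_k/c_k$ is the same for all $k$. It is not used below. The first result contains their main theorem.

**Theorem 1** *Under Condition $C_1$, for all bandwidths $0<M_k\le N_k$,*

$$\sup_w|Bias(\hat f_c(w))|\le\frac{B\,r^{-K}}{(2\pi)^n}\prod_{k=1}^n\Big(1+\frac{2Kc_kr}{K-n}\Big). \tag{5}$$

*If Condition $C_0$ also holds, then $\sup_w|Bias(\hat f_c(w))|=O(M^{1-K/n})$. If, in addition, Condition $C_V$ holds at $w$ and $M\sim A_wN^{n/(2K-n)}$ for a constant $A_w>0$, then*

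$$MSE(\hat f_c(w))=O\big(N^{2(n-K)/(2K-n)}\big).$$

**Theorem 2** *Assume Conditions $C_0$ and $C_2$, and let $m_k\sim dc_k\log N_k$ for all $k$, where $d>n/(2K)$. Then*

$$\sup_w|Bias(\hat f_c(w))|=O(r^{n-1}e^{-Kr})=o(N^{-1/2}).$$

*If moreover $m_k\ge dc_k\log N_k-O(1)$ for all $k$, this bound is $O((\log N)^{n-1}N^{-dK/n})$. In either case, Condition $C_V$ at $w$ gives $MSE(\hat f_c(w))=O((\log N)^n/N)$.*

**Theorem 3** *Assume Condition $C_3$, and let the bandwidths be constants with $m_k\ge c_k$. Then $\hat f_c(w)$ is unbiased for every $w$ as soon as $N_k\ge M_k$ for all $k$. If $\min_kN_k\to\infty$ and Condition $C_V$ holds at $w$, then $MSE(\hat f_c(w))=O(1/N)$.*

Theorem 2 differs from its counterpart in the 1994 report in two respects. First, the logarithmic bandwidth is prescribed for $m_k$ rather than $M_k$, in agreement with Theorem 1(ii) of Berg and Politis (2006). Second, the explicit power of $N$ is asserted only under a one-sided $O(1)$ condition, since a relative error $o(1)$ in $r$ changes $e^{-Kr}$ by a factor $N^{o(1)}$.

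The first change cannot be avoided. Take a Gaussian series with $n=K=c_1=1$ and $R(s)=e^{-|s|}$. Let $c=1/2$ and $M=\frac34\log N$, a choice the report permits. At $w=0$ all terms of the bias have the same sign. By (2), the lag $s=\lceil m_1\rceil+1$ has $1-\lambda(s)\ge1/M$ once $M\ge1$. This lag alone gives

$$|Bias(\hat f_c(0))|\ge\frac{e^{-m_1-2}}{2\pi M}=\text{const}\cdot\frac{N^{-3/8}}{\log N},$$

which contradicts both the bias rate and the MSE rate printed there.

[^2]: The report omits the absolute values in $C_1$ and $C_2$, but its proofs use them, and they are needed. For $n=1$, the autocovariance $R(0)=4$, $R(s)=-s^{-2}$ ($s\neq0$) meets both one-sided conditions for every $K$, yet the bias at $w=0$ is at least of order $1/M$.

## 4. Comments and conclusions

Nothing in this section is needed for the proofs of Theorems 1–3.

**4.1. What the product bound loses.** Let $R(s)=\|s\|^{-K}$ for $s\ne0$, with $K>n$, and let $R(0)=\sum_{s\ne0}R(s)$. This is an autocovariance function, because its Fourier series is nonnegative. At $w=0$ the terms of the bias again have one sign. Under $C_0$, the lags with $M_k\le s_k\le2M_k$ for all $k$ contribute an amount of exact order $M\cdot M^{-K/n}$. The order in Theorem 1 is therefore attained, and the geometric mean costs only a constant factor. For $n>1$, that constant does grow faster as $K\downarrow n$ than the one obtained from shells.

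In the same example $\sum_s\|s\|^{K-n}|R(s)|=\infty$, so Theorem 1 is not a special case of the results that assume weighted summability.

**4.2. The variance assumption.** For completeness, here is a version of the standard cumulant argument (cf. Rosenblatt (1985)). Suppose that fourth moments are finite, that $S=\sum_s|R(s)|<\infty$, and that

$$Q=\sup_{t,v}\sum_{t',v'}|cum(X(t),X(v),X(t'),X(v'))|<\infty .$$

For a Gaussian field, $Q=0$. The covariance of $X(t)X(v)$ and $X(t')X(v')$ is

$$R(t-t')R(v-v')+R(t-v')R(v-t')+cum(X(t),X(v),X(t'),X(v')),$$

and its absolute values sum over $(t',v')$ to at most $2S^2+Q$. Using $|ab|\le(a^2+b^2)/2$, any finite real quadratic form $\sum a_{tv}X(t)X(v)$ thus has variance at most $(2S^2+Q)\sum a_{tv}^2$.

If $M_k\le N_k/2$ for all $k$, then $\tilde f_M(w)$ and $\tilde f_m(w)$ are such forms. Each has at most $N\prod_k(2M_k+1)$ nonzero coefficients, of modulus at most $\pi^{-n}/N$. Hence $C_V$ holds at every $w$ in the settings of Theorems 1–3.

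**4.3. A different power in each direction.** Suppose that $|R(s)|\le B/\max_k|s_k|^{K_k}$ for $s\ne0$, where $K_k>0$ and $\alpha=(\sum_k1/K_k)^{-1}>1$. Choose $m_k=\tau^{1/K_k}$ with $\tau\ge1$ and $M_k\le N_k$. Off the flat top, $\max_k|s_k|^{K_k}$ is at least each of the numbers $\max(m_k,|s_k|)^{K_k}$. Their geometric mean with weights $\alpha/K_k$ gives

$$g(s)\le B\prod_k\max(m_k,|s_k|)^{-\alpha}.$$

Summing as in the proof of Theorem 1 shows that the bias is $O(M^{1-\alpha})$, uniformly in $w$. The method is thus unchanged when the sides of the window grow at different rates.

## Appendix: Technical proofs.

We write $a\vee b=\max(a,b)$.

PROOF OF THEOREM 1. The function $g$ in (3) vanishes for $\|s\|\le r$ and never exceeds $|R(s)|$. Hence, for every $s\in Z^n$,

$$g(s)\le B\,(r\vee\|s\|)^{-K}\le B\prod_{k=1}^n\Big(r\vee\frac{|s_k|}{c_k}\Big)^{-K/n}, \tag{6}$$

because $r\vee\|s\|$ is at least each of the $n$ numbers $r\vee|s_k|/c_k$. Sum over $s$, and bound each resulting series by its central term plus twice an integral:

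$$\sum_{s\in Z^n}g(s)\le B\prod_{k=1}^n\sum_{j\in Z}\Big(r\vee\frac{|j|}{c_k}\Big)^{-K/n}\le B\prod_{k=1}^n r^{-K/n}\Big(1+\frac{2Kc_kr}{K-n}\Big). \tag{7}$$

Here we used $\int_0^\infty(r\vee x)^{-K/n}dx=r^{1-K/n}K/(K-n)$. Since $\lambda$ has finite support, (7) also shows that $R$ is absolutely summable. By (3), the bound (5) follows.

Under $C_0$, the radius $r$ has exact order $M^{1/n}\to\infty$, so (5) is $O(r^{n-K})=O(M^{1-K/n})$. By (4), the MSE is then $O(M^{2-2K/n}+M/N)$. When $M\sim A_wN^{n/(2K-n)}$, both terms have order $N^{2(n-K)/(2K-n)}$. **Q.E.D.**

PROOF OF THEOREM 2. By $C_0$, $\log N_k=n^{-1}\log N+O(1)$. So $r\sim(d/n)\log N$, and we may assume $Kr\ge4n$.

Let $x=\|s\|/r>1$ and $y=Kr(x-1)$. In (2) we have $u\le cx$, so $1-\lambda(s)\le c(x-1)/(1-c)$. Together with $C_2$, this gives

$$g(s)\le\frac{cBe^{-Kr}}{(1-c)Kr}\,ye^{-y},\qquad\text{and}\qquad ye^{-y}\le e^{-y/2}\le e^{-2n(x-1)}\le x^{-2n}.$$

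Since $g(s)=0$ for $\|s\|\le r$, the first inequality of (6) holds for all $s$, with exponent $2n$ and with $cBr^{2n-1}e^{-Kr}/((1-c)K)$ in place of $B$. Now (7) and (3) bound the bias by $O(r^{n-1}e^{-Kr})$.

This bound is $N^{-dK/n+o(1)}$, which is $o(N^{-1/2})$ because $dK/n>1/2$. Under the additional assumption, $r\ge(d/n)\log N-O(1)$, so $e^{-Kr}=O(N^{-dK/n})$. Finally, $M=O((\log N)^n)$, and (4) gives the MSE. **Q.E.D.**

PROOF OF THEOREM 3. Here $r\ge1$, so at every $s$ either $\lambda(s)=1$ or $R(s)=0$. Thus $g\equiv0$, and the bias vanishes by (3). As $M$ is constant, (4) gives $MSE(\hat f_c(w))=O(1/N)$. **Q.E.D.**

## References

[1] Berg, A. and Politis, D.N. (2006), Higher-order estimation of $s$-th order spectra with flat-top lag-windows, arXiv:math/0612681.

[2] Kartsioukas, R., Stoev, S. and Hsing, T. (2023), Spectral density estimation of function-valued spatial processes, arXiv:2302.02247.

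[3] Lamperski, A. (2023), Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators, arXiv:2303.11908.

[4] Parzen, E. (1957), On consistent estimates of the spectrum of a stationary time series, *Ann. Math. Statist.*, 28, 329–348.

[5] Politis, D.N. and Romano, J.P. (1994), On flat-top kernel spectral density estimators for homogeneous random fields, Technical Report No. 94-14, Department of Statistics, Purdue University. (All numbering and corrections above refer to this report. The journal version, *J. Statist. Plann. Inference*, 51 (1996), 41–53, has not been compared.)

[6] Politis, D.N. and Romano, J.P. (1995), Bias-corrected nonparametric spectral estimation, *J. Time Ser. Anal.*, 16, 67–103.

[7] Rosenblatt, M. (1985), *Stationary Sequences and Random Fields*, Birkhäuser, Boston.
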